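\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Cs}{\mathcal{C}^s}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Low rank approximation on the disk:\\ the uniform error of near-best approximants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted singular value decomposition (SVD) in polar coordinates gives best low rank approximations in $L_2$ on the unit disk. The worst-case cost of this optimality in the uniform norm is determined, with lower bounds that apply to every algorithm. Consider approximants of rank $K+p$ whose $L_2$ error is within a fixed factor $\Lambda$ of the best rank $K$ error. For functions of H\"older smoothness $s>1/\sqrt2$ and for $0\le p\le K/(64\Lambda^2)$, the smallest uniform error that such approximants can guarantee has exact order $K^{1/2-s}(K/(p+1))^{s/(2s+2)}$. For $s<1/\sqrt2$ and $p<K$, no finite guarantee exists. The weighted SVD itself converges uniformly for all functions of smoothness $s$ if and only if $s\ge1/\sqrt2$, and absolutely if and only if $s>1/\sqrt2$. For $s<1/\sqrt2$, the set of directions in which it diverges at the origin has Hausdorff dimension at most $1-2s^2$, and this value is attained.
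\end{abstract}

\section{Introduction}
Sums of products of radial and angular functions are a convenient way to compute on the unit disk, since most operations on them reduce to one-dimensional ones. Wilber, Townsend, and Wright~\cite{WTW} built the Diskfun software on this representation. They construct approximants by Gaussian elimination (GE), stop when the uniform error is small, and assess near-optimality in an $L_2$ norm. Their paper contains two singular value decompositions. One is the ordinary SVD of the function doubled to $[-\pi,\pi]\times[-1,1]$. The other uses the weight $\rho$ of polar coordinates, and its truncations are optimal in $L_2$ of the disk. They do not use the weighted SVD for approximation, because its terms can be discontinuous at the origin~\cite[Sec.~4.5]{WTW}, \cite{Wilber}.

It is natural to try to repair this defect. One could subtract the value at the origin, which makes every term continuous. One could also accept an $L_2$ error that is larger by a constant factor, spend a few additional terms, or use a different algorithm. We show how far such repairs can go.

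Let $f$ range over the unit ball of functions of H\"older smoothness $s$. Allow any approximant of rank $K+p$ whose $L_2$ error on the disk is at most $\Lambda$ times the best rank $K$ error. For fixed $s>1/\sqrt2$ and $\Lambda\ge1$, and for $0\le p\le K/(64\Lambda^2)$, we prove that the best possible guarantee on the uniform error has exact order
\begin{equation}\label{eq:rate}
K^{1/2-s}\left(\frac{K}{p+1}\right)^{s/(2s+2)}
\end{equation}
(Theorem~\ref{thm:main}). When $p=0$ the weighted SVD attains this order. For Lipschitz functions it is $K^{-1/4}$, whereas the SVD of the doubled function has uniform error $\mathcal O(K^{-1/2})$. Removing the second factor in~\eqref{eq:rate} takes a number of extra terms proportional to $K$. When $s<1/\sqrt2$, there is no finite guarantee even with rank $2K-1$. The functions that prove these lower bounds are infinitely differentiable and vanish near the origin, as do the terms of their SVDs. The loss therefore persists when there is no discontinuity to repair.

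We also describe the behavior of the weighted SVD at the origin. For $s\ge1/\sqrt2$, the discontinuity noted in~\cite{WTW} can be as large as the worst-case uniform error, up to a constant (Theorem~\ref{thm:jump}). The exponent $1/\sqrt2$ is the threshold for convergence, with the endpoint included for uniform convergence and excluded for absolute convergence. Below the threshold, the largest possible Hausdorff dimension of the set of directions of divergence at the origin is $1-2s^2$ (Theorem~\ref{thm:conv}).

Section~\ref{sec:existing} fixes notation and reviews earlier work. Section~\ref{sec:near} proves the matching bounds for near-best approximants, and Section~\ref{sec:origin} treats the origin.

\section{Existing results on singular value expansions}\label{sec:existing}
We first recall the weighted SVD, and then summarize what is known about uniform errors on rectangles.

\subsection{The weighted SVD}\label{sec:svd}
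All functions are real. A function on the closed unit disk is written as $f(\theta,\rho)$, where $(\theta,\rho)\in[-\pi,\pi]\times[0,1]$. For a function $g$ on this rectangle, $\|g\|_\infty$ is the supremum of $|g|$, and
\[
\|g\|_2^2=\int_{-\pi}^{\pi}\int_0^1 g(\theta,\rho)^2\rho\,d\rho\,d\theta .
\]
For functions of $\theta$ alone, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(-\pi,\pi)$. Orthogonality of radial functions refers to the measure $\rho\,d\rho$. A function has \emph{rank at most $K$} if it is a sum of $K$ products of a square-integrable radial function and a square-integrable angular function. It need not be continuous at the origin.

A continuous function on the disk has a weighted SVD~\cite{Schmidt}
\begin{equation}\label{eq:svd}
f(\theta,\rho)=\sum_j\sigma_ju_j(\rho)v_j(\theta),\qquad \sigma_1\ge\sigma_2\ge\cdots>0,
\end{equation}
where the sum may be finite. The systems $\{u_j\}$ and $\{v_j\}$ are orthonormal and continuous, and at every point
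\begin{equation}\label{eq:pair}
\sigma_ju_j(\rho)=\langle f(\cdot,\rho),v_j\rangle,\qquad
\sigma_jv_j(\theta)=\int_0^1f(\theta,\rho)u_j(\rho)\rho\,d\rho .
\end{equation}
The sum $f_K$ of the first $K$ terms is a best rank $K$ approximation in $\|\cdot\|_2$, with error $\tau_K(f)=(\sum_{j>K}\sigma_j^2)^{1/2}$. If singular values are repeated, any choice of SVD may be used.

If $v$ is orthogonal to every $v_j$, then $\langle f(\cdot,\rho),v\rangle$ vanishes for almost every $\rho$, and hence for every $\rho$ by continuity. Thus, for each fixed $\rho\in[0,1]$, the series~\eqref{eq:svd} converges to $f(\cdot,\rho)$ in $L_2(-\pi,\pi)$. In particular, if it converges uniformly in $\theta$, its sum is $f(\cdot,\rho)$. We have $f_K(\cdot,\rho)=P_Kf(\cdot,\rho)$, where $P_K$ is the orthogonal projector onto the span of $v_1,\dots,v_K$.

Smoothness is measured in Cartesian coordinates. For $s>0$, put $r=\lceil s\rceil-1$. The space $\Cs$ consists of the $r$ times continuously differentiable functions on the closed disk whose derivatives of order $r$ are H\"older continuous with exponent $s-r$. The norm $\|f\|_{\Cs}$ is the largest of these H\"older constants and of the suprema of the derivatives of orders $0,\dots,r$. Thus $s=1$ gives the Lipschitz functions. We use the same notation for functions of one variable. The constants in $\lesssim$, $\gtrsim$, and $\asymp$ depend only on $s$ unless stated otherwise.

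\subsection{Convergence on rectangles}
For the unweighted SVD, sufficient conditions for uniform and for almost everywhere convergence go back to Hammerstein~\cite{Hammerstein} and Smithies~\cite{Smithies}. Lipschitz continuity in both variables gives uniform convergence~\cite{TT}. Jeong and Townsend~\cite{JT} show that continuity does not suffice, and they prove almost everywhere convergence for continuous kernels of uniformly bounded variation. The substitution $\xi=\rho^2/2$ removes the polar weight. However, it leaves even the function $\rho\cos\theta$ with H\"older exponent only $1/2$ in $\xi$, so the Lipschitz criterion does not carry over in this way.

The work closest in method to our upper bounds is that of Hackbusch~\cite{Hackbusch}. He bounds SVD truncations in the uniform norm by combining the smoothness inherited by singular functions with Gagliardo--Nirenberg inequalities. Takhanov~\cite{Takhanov} obtains uniform rates for positive definite kernels, and Ali and Nouy~\cite{AN} study truncation errors in Sobolev norms. Lemma~\ref{lem:sing} adapts Hackbusch's idea to the polar weight. We combine it with dyadic summation, as in Bernstein's theorem on absolutely convergent Fourier series~\cite{Zygmund}.

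\subsection{Approximation in the uniform norm}
Without a requirement on the $L_2$ error, good uniform approximants are easy to find. Jackson's theorem states that a periodic function of $\Cs$ norm at most $1$ is within $\mathcal O(m^{-s})$ of a trigonometric polynomial of degree $m\ge1$, which can be chosen to depend linearly on the function~\cite{Zygmund}. Applying it in $\theta$ gives rank $K$ approximants with uniform error $\mathcal O(K^{-s})$ for every $s>0$. For ordinary GE with complete pivoting, Gilles~\cite[Cor.~3.2]{Gilles} proves that the smallest of the first $K$ residuals has uniform norm $\mathcal O(K^{1/2-s})$. Neither statement compares the $L_2$ error with $\tau_K(f)$ for the individual function $f$. We know of no earlier lower bound for approximants that must satisfy such a comparison, and of no earlier determination of the convergence threshold on the disk.

\section{Near-best low rank approximation on the disk}\label{sec:near}
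The following quantity is the best uniform guarantee available to any method that is near-optimal in $L_2$. The method may use complete knowledge of $f$.

\begin{definition}
Let $K\ge1$ and $p\ge0$ be integers, and let $\Lambda\ge1$. A function $g$ is \emph{admissible} for $f$ if it has rank at most $K+p$ and $\|f-g\|_2\le\Lambda\tau_K(f)$. We set
\[
\E_s(K,p,\Lambda)=\sup_{\|f\|_{\Cs}\le1}\ \inf_{g\text{ admissible for }f}\|f-g\|_\infty .
\]
\end{definition}

Our estimates involve the exponent
\begin{equation}\label{eq:gamma}
\gamma=1-\frac1{s+1}-\frac1{2s+1}=\frac{2s^2-1}{(s+1)(2s+1)} .
\end{equation}
It arises as follows. For a singular value of size $t$, the radial singular function can reach height $t^{-1/(s+1)}$ near the origin, where the weight is small. The angular singular function can reach height $t^{-1/(2s+1)}$. A single term of~\eqref{eq:svd} can then have size $t^\gamma$, and $\gamma$ changes sign at $s=1/\sqrt2$. We will use the identity
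\begin{equation}\label{eq:exponent}
(K^{-s-1/2})^\gamma=K^{-(2s^2-1)/(2s+2)}=K^{1/2-s}K^{s/(2s+2)} .
\end{equation}

\subsection{Bounds on the singular functions}
We need these height bounds for whole groups of singular functions.

\begin{lemma}\label{lem:sing}
Let $s>0$, $\|f\|_{\Cs}\le1$, and $t>0$.
\begin{itemize}
\item[(a)] For $0\le\rho\le1$,
\[
\Big(\sum_{\sigma_j\le t}\sigma_j^2u_j(\rho)^2\Big)^{1/2}\lesssim\min\big\{t^{s/(s+1)},\,(t^2/\rho)^{s/(2s+1)}\big\}.
\]
\item[(b)] Every $v$ in the span of $\{v_j:\sigma_j\ge t\}$ satisfies
\[
\|v\|_{\Cs}\lesssim t^{-1}\|v\|,\qquad \|v\|_\infty\lesssim t^{-1/(2s+1)}\|v\| .
\]
\item[(c)] For every $\theta$, $\sum_{\sigma_j\ge t}v_j(\theta)^2\lesssim t^{-2/(2s+1)}$. Moreover, $\sigma_K\lesssim K^{-s-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $I$ be an interval of length $h$, and let $J$ be its right half. A function $c$ on $I$ satisfies
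\begin{equation}\label{eq:local}
\max_I|c|\lesssim h^{-1/2}\|c\|_{L_2(J)}+h^s\|c\|_{\Cs},
\end{equation}
where $L_2(J)$ is unweighted. Indeed, $c$ is within $h^s\|c\|_{\Cs}$ of a Taylor polynomial $q$ of degree $r$. Equivalence of norms on polynomials and scaling give $\max_I|q|\lesssim h^{-1/2}\|q\|_{L_2(J)}$.

For (a), let $v$ be a unit vector in the span of $\{v_j:\sigma_j\le t\}$, and put $c(\rho)=\langle f(\cdot,\rho),v\rangle$. By~\eqref{eq:pair}, $\|c\|_{\Cs}\lesssim1$ and $\int_0^1c^2\rho\,d\rho\le t^2$. Given $\rho$ and $0<h\le1$, set $x=\max\{\rho,h\}$ and $I=[x-h,x]$. This interval contains $\rho$, and the weight is at least $x/2$ on its right half. Hence
\[
|c(\rho)|\lesssim t(hx)^{-1/2}+h^s .
\]
The choices $h=t^{1/(s+1)}$ and $h=(t^2/\rho)^{1/(2s+1)}$ give the two bounds for $|c(\rho)|$. If either choice exceeds $1$, the corresponding bound follows from $|c|\lesssim1$. Taking the supremum over $v$ proves (a).

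For (b), \eqref{eq:pair} gives $v(\theta)=\int_0^1f(\theta,\rho)u(\rho)\rho\,d\rho$ for some $u$ of weighted norm at most $\|v\|/t$. This proves the first bound. The space is trivial unless $t\le\sigma_1\le\sqrt\pi$, and then~\eqref{eq:local} with $h=t^{2/(2s+1)}$ proves the second.

For (c), apply (b) to $v=\sum_{\sigma_j\ge t}v_j(\theta)v_j$ and evaluate at $\theta$. Integrating the resulting bound with $t=\sigma_K$ gives $K\lesssim\sigma_K^{-2/(2s+1)}$.
\end{proof}

Let $\mathcal B(t)=\{j:t/2<\sigma_j\le t\}$. For $\|f\|_{\Cs}\le1$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:block}
\sum_{j\in\mathcal B(t)}\sigma_j|u_j(\rho)v_j(\theta)|\lesssim
\min\big\{t^\gamma,\ \rho^{-s/(2s+1)}t^{(2s-1)/(2s+1)}\big\}.
\end{equation}
Summing the second bound over $t=2^{-k}\sigma_{K+1}$, $k\ge0$, we find that
\begin{equation}\label{eq:away}
|f(\theta,\rho)-f_K(\theta,\rho)|\lesssim\rho^{-s/(2s+1)}\sigma_{K+1}^{(2s-1)/(2s+1)},\qquad s>\tfrac12,\quad \rho>0 .
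\end{equation}
The error is therefore $\mathcal O(K^{1/2-s})$ outside any fixed neighborhood of the origin. For the unweighted SVD of the doubled function, the factor $x$ is absent from the proof of (a). The same argument then gives the error $\mathcal O(K^{1/2-s})$ on the whole disk for every $s>1/2$.

\subsection{Upper bounds}
On small circles about the origin, $f$ is close to a trigonometric polynomial of low degree. We use the $p$ additional terms to remove these polynomials from the error, treating each group $\mathcal B(t)$ separately.

\begin{proposition}\label{prop:upper}
Let $s>1/\sqrt2$, $\|f\|_{\Cs}\le1$, $K\ge1$, and $p\ge0$. There is a function $g$ of rank at most $K+p$ such that
\[
\|f-g\|_2\le\tau_K(f),\qquad \|f-g\|_\infty\lesssim K^{1/2-s}\Big(\frac K{p+1}\Big)^{s/(2s+2)} .
\]
When $p=0$, one can take $g=f_K$.
\end{proposition}

\begin{proof}
We may assume that $f$ has rank greater than $K$. By Lemma~\ref{lem:sing}(c), there is a $t_0\asymp K^{-s-1/2}$ with $t_0\ge\sigma_K$. For $k\ge0$, put
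\[
t_k=2^{-k}t_0,\qquad p_k=\Big\lfloor\frac{p}{2(k+1)^2}\Big\rfloor .
\]
Then $\sum_kp_k\le p$ and $p_k+1\ge(p+1)/(2(k+1)^2)$. Let $T_k$ be the space of trigonometric polynomials of degree at most $(p_k-1)/2$, with $T_k=\{0\}$ if $p_k=0$. Its dimension is at most $p_k$. Let $Q_k$ be the orthogonal projector onto the span of $\{v_j:j>K,\ j\in\mathcal B(t_k)\}$.

Define $g(\cdot,\rho)$ as the orthogonal projection of $f(\cdot,\rho)$ onto
\[
\operatorname{span}\{v_1,\dots,v_K\}\oplus\bigoplus_{k\ge0}Q_kT_k .
\]
This function has rank at most $K+p$, and $\|f-g\|_2\le\tau_K(f)$. Let $R_k$ be the orthogonal projector onto the orthogonal complement of $Q_kT_k$ in the range of $Q_k$. Then $R_k=R_kQ_k$ annihilates $T_k$, and $(f-g)(\cdot,\rho)=\sum_kR_kf(\cdot,\rho)$ in $L_2(-\pi,\pi)$ for every $\rho$. We claim that
\begin{equation}\label{eq:claim}
\|R_kf(\cdot,\rho)\|\lesssim\big(t_k^2/(p_k+1)\big)^{s/(2s+2)} .
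\end{equation}

If $p_k<2r+3$, this follows from the first bound in Lemma~\ref{lem:sing}(a). Suppose that $p_k\ge2r+3$. At $\rho=0$ the left side vanishes, since $f(\cdot,0)$ is constant. For $\rho>0$, let $q$ be the Cartesian Taylor polynomial of $f$ of degree $r$ at the origin. Then $q(\cdot,\rho)\in T_k$, and the function $\mathbf x\mapsto\rho^{-s}(f-q)(\rho\mathbf x)$ has $\Cs$ norm $\lesssim1$ on the disk. Applying Jackson's theorem to its boundary values, and also using Lemma~\ref{lem:sing}(a), gives the two bounds
\[
\|R_kf(\cdot,\rho)\|\lesssim(\rho/p_k)^s,\qquad \|R_kf(\cdot,\rho)\|\lesssim(t_k^2/\rho)^{s/(2s+1)} .
\]
Their geometric mean with weights $1/(2s+2)$ and $(2s+1)/(2s+2)$ is independent of $\rho$ and proves~\eqref{eq:claim}.

Lemma~\ref{lem:sing}(b) converts~\eqref{eq:claim} into $\|R_kf(\cdot,\rho)\|_\infty\lesssim t_k^\gamma(p_k+1)^{-s/(2s+2)}$. Therefore
\[
\|f-g\|_\infty\lesssim t_0^\gamma(p+1)^{-s/(2s+2)}\sum_{k\ge0}2^{-k\gamma}(k+1)^{s/(s+1)} .
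\]
The sum converges because $\gamma>0$, and~\eqref{eq:exponent} completes the proof.
\end{proof}

At $s=1/\sqrt2$ the bounds $t^\gamma$ are no longer summable. Uniform convergence still holds, because the restrictions of $f-f(\cdot,0)$ to small circles lie in a compact set after rescaling.

\begin{proposition}\label{prop:critical}
Let $s=1/\sqrt2$ and $\|f\|_{\Cs}\le1$. Then $\|f-f_K\|_\infty\lesssim1$ for every $K\ge1$, and $\|f-f_K\|_\infty\to0$ as $K\to\infty$.
\end{proposition}

\begin{proof}
We may assume that $f$ has rank greater than $K$. Put $h=\sigma_{K+1}^{1/(s+1)}$, so that $h\lesssim1$. Since $2s^2=1$, Lemma~\ref{lem:sing}(b) and~\eqref{eq:away} become
\begin{equation}\label{eq:crit}
\|P_K\phi\|_\infty\lesssim h^{-s}\|\phi\|,\qquad |(f-f_K)(\theta,\rho)|\lesssim(h/\rho)^{s/(2s+1)} .
\end{equation}
Let $\Phi$ be the set of periodic functions bounded by $1$ whose H\"older constant with exponent $s$ is at most $2$. It is compact in $L_2(-\pi,\pi)$.

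Fix $R\ge1$ and set $\rho_0=\min\{1,Rh\}$. If $\rho\le\rho_0$, then $f(\cdot,\rho)-f(\cdot,\rho_0)=\rho_0^s\phi$ for some $\phi\in\Phi$, and so
\[
(f-f_K)(\cdot,\rho)=(f-f_K)(\cdot,\rho_0)+\rho_0^s(I-P_K)\phi .
\]
Using~\eqref{eq:crit} for radii at least $\rho_0$, we obtain
\begin{equation}\label{eq:crit2}
\|f-f_K\|_\infty\lesssim(h/\rho_0)^{s/(2s+1)}+\rho_0^s\sup_{\phi\in\Phi}\|(I-P_K)\phi\|_\infty .
\end{equation}
The supremum is $\lesssim1+h^{-s}$, so the choice $R=1$ proves the first assertion.

For the second we may assume that $f$ has infinite rank, so that $h\to0$ as $K\to\infty$. By compactness,
\[
\eta_J=\sup_{\phi\in\Phi}\Big(\sum_{j>J}\langle\phi,v_j\rangle^2\Big)^{1/2}\longrightarrow0\qquad\text{as }J\to\infty .
\]
For $K\ge J$, write $I-P_K=(I-P_J)-(P_K-P_J)$. By~\eqref{eq:crit}, the supremum in~\eqref{eq:crit2} is $\lesssim C_J+h^{-s}\eta_J$, where $C_J$ depends on $f$ and $J$ but not on $K$. Hence
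\[
\limsup_{K\to\infty}\|f-f_K\|_\infty\lesssim R^{-s/(2s+1)}+R^s\eta_J .
\]
Let $J\to\infty$, and then let $R\to\infty$.
\end{proof}

\subsection{A matrix with a zero block}
The lower bounds rest on a matrix whose near-best approximants must all have a large entry in a block where the matrix itself is zero. For $1\le n\le K$ and $M\ge1$, define
\begin{equation}\label{eq:F}
F=\begin{bmatrix}0&I_n&0\\ I_n&MI_n&0\\ 0&0&MI_{K-n}\end{bmatrix},\qquad \lambda=\frac{M+\sqrt{M^2+4}}2 .
\end{equation}
Its singular values are $\lambda$, $M$, and $1/\lambda$, with multiplicities $n$, $K-n$, and $n$. Its best rank $K$ error in the Frobenius norm is $\sqrt n/\lambda\le\sqrt n/M$.

The next proof combines two familiar ideas. Small perturbations that preserve rank are tangent to the manifold of fixed rank matrices up to second order~\cite{KL}, and a matrix of small rank has small trace compared with its Frobenius norm~\cite{Alon}. We prove the estimates that we need.

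\begin{lemma}\label{lem:matrix}
Let $\Lambda\ge1$, and let $G$ be a matrix of rank at most $K+p$ with $\|F-G\|_{\rm F}\le\Lambda\sqrt n/M$. Let $X$ be the leading $n\times n$ block of $G$.
\begin{itemize}
\item[(a)] If $M=32\Lambda$ and $n\ge64\Lambda^2p$, then $\max_{i,j}|X_{ij}|\ge1/(2M)$.
\item[(b)] If $M=2\Lambda\sqrt K$ and $n=K>p$, then $\max_{i,j}|X_{ij}|\ge1/(4K(M+1))$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), let $\Pi$ project onto the first $n$ coordinates, and put $F_0=F+\Pi/M$. This symmetric matrix has rank $K$, and its nonzero eigenvalues are at least $M$. Its kernel is spanned by the vectors $M\mathbf e_i-\mathbf e_{n+i}$, $1\le i\le n$. The orthogonal projector $S$ onto the kernel therefore satisfies $\|\Pi-S\|_{\rm F}^2=2n/(1+M^2)$.

Let $G'$ be a rank $K$ truncated SVD of $G$, and put $Z=G'-F_0$. Then $G-G'$ has rank at most $p$, and
\[
\|G-G'\|_{\rm F}\le\|G-F_0\|_{\rm F}\le\frac{2\Lambda\sqrt n}M,\qquad \|Z\|_{\rm F}\le\frac{4\Lambda\sqrt n}{M}=\frac{\sqrt n}8 .
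\]
We expand
\begin{equation}\label{eq:trace}
\tr X=\frac nM+\tr\big(\Pi(G-G')\big)+\tr\big((\Pi-S)Z\big)+\tr(SZ).
\end{equation}
The second term is at most $\sqrt p\,\|G-G'\|_{\rm F}\le n/(4M)$ in absolute value, and the third is at most $\sqrt2\,n/(8M)$.

To bound the last term, let $S'$ be the orthogonal projector onto an $n$-dimensional subspace of $\ker G'$. Since $F_0S'=-ZS'$, we have $M\|(I-S)S'\|_{\rm F}\le\|Z\|_{\rm F}$. Also,
\[
\|(I-S')S\|_{\rm F}^2=n-\tr(SS')=\|(I-S)S'\|_{\rm F}^2 .
\]
Finally, $SZS'=SG'S'=0$, and so
\[
|\tr(SZ)|=\big|\tr\big(SZ(I-S')S\big)\big|\le\frac{\|Z\|_{\rm F}^2}{M}\le\frac n{64M} .
\]
Since $1/4+\sqrt2/8+1/64<1/2$, \eqref{eq:trace} gives $\tr X\ge n/(2M)$. This proves (a).

For (b), write $G=\left[\begin{smallmatrix}X&Y\\W&D\end{smallmatrix}\right]$. In the spectral norm, $Y$, $W$, and $D$ are within $1/2$ of $I$, $I$, and $MI$, respectively. Hence
\[
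\begin{bmatrix}0&Y\\W&D\end{bmatrix}^{-1}=\begin{bmatrix}-W^{-1}DY^{-1}&W^{-1}\\Y^{-1}&0\end{bmatrix}
\]
has spectral norm at most $4(M+1)$. Since $K+p<2K$, the matrix $G$ is singular. Thus $X$ has spectral norm at least $1/(4(M+1))$, which proves (b).
\end{proof}

\subsection{A family of smooth functions}\label{sec:family}
We now realize $F$ as the coefficient matrix of a function on the disk. The basis functions belonging to the zero block will be supported in thin sectors near the origin. Fix $1\le n\le K\le N$, and put
\[
t=N^{-s-1/2},\qquad \ell=\tfrac14\big(t/\sqrt n\big)^{1/(s+1)} .
\]
Then $n\ell=\frac14(n/N)^{(2s+1)/(2s+2)}\le\frac14$.

For a function $b$ supported in $(0,\pi/2)$, let $b^\sharp$ equal $b/2$ on $[0,\pi/2)$ and satisfy $b^\sharp(\theta+\pi/2)=-b^\sharp(\theta)$. The map $b\mapsto b^\sharp$ is an isometry into $L_2(-\pi,\pi)$, and $b^\sharp$ is $\pi$-periodic with mean zero.

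Choose a smooth function $\chi$ with compact support in $(-1,1)$ such that $\sum_{k\in\mathbb Z}\chi(x+k)^2=1$. The functions $e_j(x)=\sqrt2\,\chi(x)\cos(2\pi jx)$, $j\ge1$, are then orthonormal on the real line. Let $\varepsilon_j=\pm1$ be the Rudin--Shapiro signs~\cite{Rudin}, which satisfy
\begin{equation}\label{eq:RS}
\Big|\sum_{j=1}^K\varepsilon_j\exp(\mathrm i jx)\Big|\le5\sqrt K\qquad\text{for all }K\ge1\text{ and }x\in\mathbb R .
\end{equation}
Define
\begin{equation}\label{eq:AB}
A_j(\rho)=(8/\rho)^{1/2}e_j(8\rho-6),\qquad B_j=\varepsilon_j\big(2e_j(4\theta-5)\big)^\sharp .
\end{equation}
The $A_j$ are supported in $(5/8,7/8)$. Within $[0,\pi/2]$, the $B_j$ are supported in $(1,3/2)$. For $m\le r+1$, the derivatives of order $m$ of $A_j$ and $B_j$ are $\lesssim j^m$.

Next, fix a smooth function $\psi$ of unit $L_2$ norm with compact support in $(0,1)$. For $1\le i\le n$, define
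\[
a_i(\rho)=(\ell\rho)^{-1/2}\psi(\rho/\ell-n-i+1),\qquad b_i=\big(N^{1/2}\psi(N\theta-i+1)\big)^\sharp .
\]
The $a_i$ have disjoint supports in $(n\ell,2n\ell)\subset(0,1/2)$. The $b_i$ also have disjoint supports, which within $[0,\pi/2]$ lie in $(0,1)$. Hence both
\[
(a_1,\dots,a_n,A_1,\dots,A_K)\qquad\text{and}\qquad(b_1,\dots,b_n,B_1,\dots,B_K)
\]
are orthonormal systems. The function whose coefficient matrix in these systems is $tF$ is
\begin{equation}\label{eq:f}
f=t\Big(\sum_{i=1}^na_i(\rho)B_i(\theta)+\sum_{i=1}^nA_i(\rho)b_i(\theta)+M\sum_{j=1}^KA_j(\rho)B_j(\theta)\Big).
\end{equation}
It is infinitely differentiable, $\pi$-periodic in $\theta$, and zero near the origin.

\begin{lemma}\label{lem:norm}
The function in~\eqref{eq:f} satisfies $\|f\|_{\Cs}\lesssim M$.
\end{lemma}

\begin{proof}
Suppose that the derivatives of order $m$ of a function on the disk are bounded by $Hh^{-m}$ for $0\le m\le r+1$, where $h\le1$. Then its $\Cs$ norm is $\lesssim Hh^{-s}$, because $\min\{h^{-r},dh^{-r-1}\}\le h^{-s}d^{s-r}$ for every distance $d$. We apply this to the three sums in~\eqref{eq:f}. A Cartesian derivative of order $m$ is a combination, with bounded coefficients, of the operators $\rho^{k-m}\partial_\rho^k\partial_\theta^{k'}$ with $k+k'\le m$.

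The terms of the first sum have disjoint supports, on which $\rho\asymp n\ell$. Each such operator applied to $a_iB_i$ is
\[
\lesssim(n\ell^2)^{-1/2}(n\ell)^{k-m}\ell^{-k}n^{k'}\le(n\ell^2)^{-1/2}\ell^{-m} .
\]
The first sum thus has norm $\lesssim n^{-1/2}\ell^{-s-1}\asymp1/t$.

The terms of the second sum also have disjoint supports, and their derivatives of order $m$ are $\lesssim N^{m+1/2}$. This sum has norm $\lesssim N^{s+1/2}=1/t$.

In the first quadrant, the third sum is a fixed smooth function supported away from the origin, multiplied by
\[
\sum_{j=1}^K\varepsilon_j\cos(2\pi jx)\cos(2\pi jy),\qquad x=8\rho-6,\quad y=4\theta-5 .
\]
The other quadrants are rotated copies, up to sign. By~\eqref{eq:RS} and the product formula for cosines, this trigonometric polynomial is bounded by $5\sqrt K$. Bernstein's inequality bounds its derivatives of order $m$ by $5\sqrt K(2\pi K)^m$. The third sum therefore has norm $\lesssim K^{s+1/2}\le1/t$.
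\end{proof}

\subsection{The worst-case uniform error}
We can now match the upper bounds.

\begin{theorem}\label{thm:main}
Let $s>0$, $\Lambda\ge1$, and $K\ge1$. The following hold with constants that depend only on $s$ and $\Lambda$.
\begin{itemize}
\item[(a)] If $s>1/\sqrt2$ and $0\le p\le K/(64\Lambda^2)$, then
\[
\E_s(K,p,\Lambda)\asymp K^{1/2-s}\Big(\frac K{p+1}\Big)^{s/(2s+2)} .
\]
\item[(b)] If $s=1/\sqrt2$, then $\E_s(K,0,\Lambda)\asymp1$.
\item[(c)] If $s<1/\sqrt2$ and $0\le p<K$, then $\E_s(K,p,\Lambda)=\infty$.
\end{itemize}
The lower bounds remain true if $f$ is required to be infinitely differentiable, $\pi$-periodic in $\theta$, and zero near the origin.
\end{theorem}

\begin{proof}
The upper bounds are Propositions~\ref{prop:upper} and~\ref{prop:critical}. For the lower bounds, take $f$ from~\eqref{eq:f}, so that $\tau_K(f)\le t\sqrt n/M$, and let $g$ be admissible for $f$. Let $tG$ be the matrix of inner products of $g$ with the products of the two orthonormal systems. Then $G$ has rank at most $K+p$, and Bessel's inequality gives $\|F-G\|_{\rm F}\le\Lambda\sqrt n/M$.

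For $i,j\le n$, the function $a_ib_j$ has unit norm and is orthogonal to $f$. Its support has area at most $8n\ell^2/N$. Pairing it with $g-f$ gives $t|G_{ij}|\le(8n\ell^2/N)^{1/2}\|f-g\|_\infty$. Substituting $N^{1/2}=t^{-1/(2s+1)}$ and the value of $\ell$, we find that
\[
\|f-g\|_\infty\gtrsim t^\gamma n^{-s/(2s+2)}\max_{i,j\le n}|G_{ij}| .
\]
Admissibility is preserved when $f$ and $g$ are multiplied by the same number. By Lemma~\ref{lem:norm}, normalizing $f$ costs a factor $\lesssim M$.

For (a) and (b), take $N=K$, $M=32\Lambda$, and $n=\max\{1,\lceil64\Lambda^2p\rceil\}$. Then $n\le K$ and $n\le64\Lambda^2(p+1)$. Lemma~\ref{lem:matrix}(a) and~\eqref{eq:exponent} give the result.

For (c), take $n=K$ and $M=2\Lambda\sqrt K$. Lemma~\ref{lem:matrix}(b) bounds $\max_{i,j\le n}|G_{ij}|$ from below independently of $N$. Since $\gamma<0$, we have $t^\gamma\to\infty$ as $N\to\infty$.
\end{proof}

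The truncation $f_K$ of~\eqref{eq:f} is itself smooth, $\pi$-periodic in $\theta$, and zero near the origin. Its even extension in $\rho$ has the same rank and has the BMC-II structure that the algorithm in~\cite{WTW} preserves. The lower bounds are therefore unchanged if $\tau_K(f)$ is defined by minimizing only over smooth, structure-preserving approximants.

\section{The weighted SVD at the origin}\label{sec:origin}
Write $f(0)$ for the value of $f$ at the origin. By~\eqref{eq:pair}, $\sigma_ju_j(0)=f(0)\langle1,v_j\rangle$. If $f(0)=0$, every term of~\eqref{eq:svd} vanishes at the origin and is continuous on the disk. Otherwise $f_K(\theta,0)$ can depend on the direction $\theta$, and we now determine how strongly.

\subsection{The size of the discontinuity}
A small change to~\eqref{eq:f} moves the error onto the origin itself.

\begin{theorem}\label{thm:jump}
For $s\ge1/\sqrt2$ and $K\ge1$,
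\[
\sup_{\|f\|_{\Cs}\le1}\ \max_{\theta,\theta'}|f_K(\theta,0)-f_K(\theta',0)|\ \asymp\ \sup_{\|f\|_{\Cs}\le1}\|f-f_K\|_\infty\ \asymp\ K^{-(2s^2-1)/(2s+2)} .
\]
\end{theorem}

\begin{proof}
Since $f(\cdot,0)$ is constant, the first quantity is at most twice the second. The second is bounded above by Propositions~\ref{prop:upper} and~\ref{prop:critical}. It remains to bound the first from below.

In~\eqref{eq:f}, take $n=M=1$ and $N=K$. Replace $B_1$ by the constant $(2\pi)^{-1/2}$, and replace $a_1$ by $\ell^{-1}\psi_0(\rho/\ell)$. Here $\psi_0$ is a fixed smooth function of unit weighted norm that equals a positive constant near $0$ and vanishes on $[1,\infty)$. Both systems remain orthonormal, since the other angular functions have mean zero. We still have $\|f\|_{\Cs}\lesssim1$: the function $a_1B_1$ is now a dilate of a fixed smooth function on the plane, with norm $\lesssim\ell^{-s-1}$, and the third sum changes by a fixed smooth function.

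The truncation $f_K$ omits only the singular value $t/\lambda$, where $\lambda=(1+\sqrt5)/2$. The term with singular value $t\lambda$ is
\begin{equation}\label{eq:golden}
\frac t{\sqrt5}(a_1+\lambda A_1)(b_1+\lambda B_1),
\end{equation}
and the other retained terms vanish at the origin. The values of $f_K(\cdot,0)$ thus range over an interval of length $\asymp t\ell^{-1}K^{1/2}\asymp t^\gamma$. Now use~\eqref{eq:exponent}.
\end{proof}

\subsection{Divergence}
To obtain divergence for a single function, we superpose infinitely many copies of this example. The $2\times2$ blocks must stay exactly orthogonal, and their sum must be constant at $\rho=0$.

\begin{lemma}\label{lem:example}
Let $0<s\le1/\sqrt2$ and $\delta=1-2s^2$. There are a function $f\in\Cs$ with distinct singular values and a nonempty set $\Theta$ of Hausdorff dimension at least $\delta$ such that, for every $\theta\in\Theta$,
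\[
\sum_j\sigma_j|u_j(0)v_j(\theta)|=\infty .
\]
If $s<1/\sqrt2$, the terms of this series are unbounded for every $\theta\in\Theta$.
\end{lemma}

\begin{proof}
\underline{Step 1}: The set $\Theta$. Start from the interval $[1/4,3/4]$ at level $0$. If $\delta>0$, put $q=2^{-1/\delta}<1/2$ and $w_k=\frac12(k+1)^{-2/\delta}q^k$. Form level $k+1$ by keeping the two end subintervals of length $w_{k+1}$ of each interval of level $k$. If $\delta=0$, put $q=1/4$ and $w_k=q^k/2$, and keep only the left subinterval. Level $k$ consists of $\nu_k$ intervals, where $\nu_k=2^k$ or $\nu_k=1$, and any two of them are at least $(1-2q)w_k$ apart. Let $\Theta$ be the intersection of the levels.

For $\delta>0$, give each interval of level $k$ the mass $2^{-k}$. An interval of length $d\in[w_{k+1},w_k)$ has mass at most $2^{1-k}$, which is $\mathcal O(d^{\delta'})$ for every $0<\delta'<\delta$. The mass distribution principle~\cite{Falconer} gives $\dim_{\rm H}\Theta\ge\delta$.

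\underline{Step 2}: Angular functions concentrated near $\Theta$. Put $\eta=(1-2q)/4$. Let $\psi_1$ be a Lipschitz function with integral zero that equals $1$ on $[-\eta,1+\eta]$ and vanishes outside $(-2\eta,1+2\eta)$. In this proof, $b_k$ denotes the normalization in $L_2$ of
\[
\Big(\sum_x\psi_1\big((\theta-x)/w_k\big)\Big)^\sharp,
\]
where $x$ runs over the left endpoints of level $k$. The summands have disjoint supports in $(0,1)$, apart from endpoints. Each summand of a later level has integral zero and is supported where $b_k$ is constant, since $w_{k+1}\le w_k/2$. The $b_k$ are therefore orthonormal. They are also orthogonal to constants and to the functions $B_j$ in~\eqref{eq:AB}. With $H_k=(\nu_kw_k)^{-1/2}$, we have
\[
|b_k|\lesssim H_k,\qquad |b_k'|\lesssim H_k/w_k,\qquad b_k\asymp H_k\ \text{ on }\Theta .
\]

\underline{Step 3}: Radial functions. Define
\[
t_k=w_k^s/H_k,\qquad \ell_k=(t_k/k)^{1/(s+1)},\qquad h_k=k\ell_k .
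\]
Note that $t_{k+1}\le2^{-s}t_k$. From now on, $k$ runs only over the positive multiples of a large integer $m$ that depends on $s$. We choose $m$ so that each of $w_k,t_k,\ell_k,h_k$ decreases by a factor of at least $4$ from one index to the next. By increasing $m$, we can make their first terms as small as we wish. In particular, we take $h_m\le1/4$.

Let $\psi_2$ be a Lipschitz function that equals a positive constant on $[0,1/4]$, vanishes on $[1,\infty)$, and satisfies $\int_0^1\psi_2\rho\,d\rho=0$ and $\int_0^1\psi_2^2\rho\,d\rho=1$. In this proof, $a_k(\rho)=h_k^{-1}\psi_2(\rho/h_k)$. These functions are orthonormal, since each is constant on the supports of the later ones. They are orthogonal to the $A_j$ in~\eqref{eq:AB}. Let $\omega(\rho)$ be a fixed Lipschitz function that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,1]$. It is orthogonal to all $a_k$ and $A_j$. Put $\kappa_k=t_ka_k(0)$, so that $\kappa_k\asymp\ell_k^s$.

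\underline{Step 4}: Angular functions with prescribed means. Let $e$ be the constant function $(2\pi)^{-1/2}$, and let $y=(2\pi)^{-1/2}\sum_k\kappa_kB_k$. For large $m$ we have $\|y\|<1$, so $e'=y-(1-\|y\|^2)^{1/2}e$ is a unit vector. The function $z=e-e'$ satisfies $\|z\|^2\ge2$, and it is Lipschitz because $\sum_kk\kappa_k<\infty$. The reflection $\phi\mapsto\phi-2\langle\phi,z\rangle z/\|z\|^2$ exchanges $e$ and $e'$ and fixes every $b_k$.

Let $\tilde B_k$ be the image of $B_k$ under this reflection. The $\tilde B_k$ and $b_k$ together are orthonormal, and
\[
|\tilde B_k|\lesssim1,\qquad|\tilde B_k'|\lesssim k,\qquad\langle1,\tilde B_k\rangle=\sqrt{2\pi}\,\langle e',B_k\rangle=\kappa_k .
\]
It follows that $V=1-\sum_k\kappa_k\tilde B_k$ is orthogonal to every $\tilde B_k$ and $b_k$, and that $\|V\|^2=2\pi-\sum_k\kappa_k^2$.

\underline{Step 5}: The function. Define
\begin{equation}\label{eq:fdiv}
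f=\omega V+\sum_kt_k\big(a_k\tilde B_k+A_kb_k+A_k\tilde B_k\big).
\end{equation}
Since $\omega a_k=a_k$, we can also write
\[
f=\omega\Big(1-\sum_k(\kappa_k-t_ka_k)\tilde B_k\Big)+\sum_kt_kA_kb_k+\sum_kt_kA_k\tilde B_k .
\]
The $k$th term of the first sum vanishes for $\rho\le h_k/4$. It is $\lesssim\ell_k^s$, and its Cartesian gradient is $\lesssim\ell_k^sk/h_k=\ell_k^{s-1}$. The $k$th term of the second sum is $\lesssim w_k^s$, with gradient $\lesssim w_k^s(k+1/w_k)\lesssim w_k^{s-1}$. Since $0<s<1$, any positive sequence $x_k$ that decreases by factors of at least $4$ satisfies
\[
\sum_k\min\{x_k^s,\,d\,x_k^{s-1}\}\lesssim d^s,\qquad d>0 .
\]
The first two sums therefore belong to $\Cs$. The third is Lipschitz, because $\sum_kkt_k<\infty$. Hence $f\in\Cs$.

\underline{Step 6}: Its SVD. By orthogonality, the singular values of~\eqref{eq:fdiv} are $\|\omega V\|_2$ and the numbers $\lambda t_k$ and $t_k/\lambda$, where $\lambda=(1+\sqrt5)/2$. They are distinct for large $m$, since $\lambda^2<4$. As in~\eqref{eq:golden}, the term belonging to $\lambda t_k$ has the value
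\[
\frac{\kappa_k}{\sqrt5}\big(b_k(\theta)+\lambda\tilde B_k(\theta)\big)
\]
at $\rho=0$. Since $H_k\to\infty$, this is $\asymp\ell_k^sH_k$ for $\theta\in\Theta$ and large $k$. Finally,
\[
(\ell_k^sH_k)^{s+1}=k^{-s}w_k^{s^2}H_k=k^{-s}(\nu_kw_k^\delta)^{-1/2}\asymp
\begin{cases}k^{1-s},&\delta>0,\\ k^{-s},&\delta=0.\end{cases}
\]
If $\delta>0$, the terms are unbounded. If $\delta=0$, they have size $k^{-s/(s+1)}$, which is not summable over the multiples of $m$.
\end{proof}

\subsection{Convergence}
The example shows that our sufficient conditions cannot be weakened. Its set of divergent directions also has the largest possible dimension. Let $\Delta(f)$ be the set of $\theta$ for which $f_K(\theta,0)$ has no finite limit as $K\to\infty$.

\begin{theorem}\label{thm:conv}
Let $s>0$.
\begin{itemize}
\item[(a)] The weighted SVD of every $f\in\Cs$ converges uniformly to $f$ if and only if $s\ge1/\sqrt2$.
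\item[(b)] The weighted SVD of every $f\in\Cs$ converges absolutely at every $(\theta,\rho)\in[-\pi,\pi]\times[0,1]$ if and only if $s>1/\sqrt2$.
\item[(c)] If $s<1/\sqrt2$, then $\displaystyle\max_{f\in\Cs}\dim_{\rm H}\Delta(f)=1-2s^2$.
\end{itemize}
\end{theorem}

\begin{proof}
Sufficiency in (a) follows from Propositions~\ref{prop:upper} and~\ref{prop:critical}. Sufficiency in (b) follows by summing the first bound in~\eqref{eq:block} over dyadic values of $t$. Lemma~\ref{lem:example} gives necessity in both statements, and the lower bound in (c).

It remains to bound $\dim_{\rm H}\Delta(f)$ from above when $s<1/\sqrt2$ and $\|f\|_{\Cs}\le1$. We use the Rademacher--Menshov inequality~\cite{KS}: for orthonormal functions $\phi_1,\dots,\phi_n$,
\[
\Big\|\max_{J\le n}\Big|\sum_{j\le J}c_j\phi_j\Big|\,\Big\|\le C\log(n+1)\Big(\sum_{j\le n}c_j^2\Big)^{1/2},
\]
where $C$ is an absolute constant. For $k\ge1$, put $h_k=2^{-k/(s+1)}$ and
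\[
S_k(\theta)=\max_J\Big|\sum_{j\in\mathcal B(2^{-k}),\ j\le J}\sigma_ju_j(0)v_j(\theta)\Big| .
\]
By Lemma~\ref{lem:sing}(a), the coefficients $\sigma_ju_j(0)$ in this sum have Euclidean norm $\lesssim h_k^s$. Their number is $\lesssim4^k$, since $\sum_j\sigma_j^2\le\pi$. The Rademacher--Menshov inequality and Lemma~\ref{lem:sing}(b) now give
\[
\|S_k\|\lesssim kh_k^s,\qquad|S_k(\theta)-S_k(\theta')|\lesssim2^kh_k^s|\theta-\theta'|^s=h_k^{-1}|\theta-\theta'|^s .
\]

Fix $0<\epsilon<s$, and let $\Omega_k=\{\theta:S_k(\theta)>h_k^\epsilon\}$. Put $w_k=c\,h_k^{(1+\epsilon)/s}$, where $c>0$ is so small that $S_k>h_k^\epsilon/2$ within distance $w_k$ of $\Omega_k$. By the bound on $\|S_k\|$, a maximal $2w_k$-separated subset of $\Omega_k$ has $\lesssim k^2h_k^{2s-2\epsilon}/w_k$ points. The same number of arcs of length $4w_k$ covers $\Omega_k$. The series
\[
\sum_kk^2h_k^{2s-2\epsilon}w_k^{d-1}
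\]
converges whenever $d>1-2s(s-\epsilon)/(1+\epsilon)$. For such $d$, the set of points that lie in infinitely many $\Omega_k$ has zero $d$-dimensional Hausdorff measure. At every other point $\sum_kS_k(\theta)<\infty$, and so $f_K(\theta,0)$ converges. Letting $\epsilon\to0$ gives $\dim_{\rm H}\Delta(f)\le1-2s^2$.
\end{proof}

\section{Conclusions}
The $L_2$ norm on the disk gives little weight to a neighborhood of the origin, and a near-best low rank approximant can be forced to make a large error there. For smoothness $s\ge1/\sqrt2$, no rank $K$ method that is within a fixed factor of optimal in $L_2$ improves on the worst-case order $K^{-(2s^2-1)/(2s+2)}$ of the uniform error of the weighted SVD. For $s<1/\sqrt2$, no such method has a uniform error bound. These worst-case results support the decision in~\cite{WTW} not to truncate in the weighted norm, and they show that enforcing continuity at the origin would not change this. For $s>1/\sqrt2$, the benefit of $p\le K/(64\Lambda^2)$ additional terms is given by~\eqref{eq:rate}. We have not determined the sharp order for larger $p$, for $p>0$ at $s=1/\sqrt2$, or for $p\ge K$ when $s<1/\sqrt2$.

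\begin{thebibliography}{99}

\bibitem{AN} {\sc M.~Ali and A.~Nouy}, {\em Singular value decomposition in Sobolev spaces: Part I}, arXiv:1809.11001.

\bibitem{Alon} {\sc N.~Alon}, {\em Perturbed identity matrices have high rank: proof and applications}, Combin. Probab. Comput., 18 (2009), pp.~3--15.

\bibitem{Falconer} {\sc K.~Falconer}, {\em Fractal Geometry: Mathematical Foundations and Applications}, 2nd ed., Wiley, 2003.

\bibitem{Gilles} {\sc M.~A. Gilles}, {\em Convergence rates for pivoted QR and LU}, arXiv:2607.26863, 2026.

\bibitem{Hackbusch} {\sc W.~Hackbusch}, {\em $L^\infty$ estimation of tensor truncations}, Numer. Math., 125 (2013), pp.~419--440.

\bibitem{Hammerstein} {\sc A.~Hammerstein}, {\em \"Uber die Entwicklung des Kernes linearer Integralgleichungen nach Eigenfunktionen}, Sitzungsber. Preuss. Akad. Wiss., (1923), pp.~181--184.

\bibitem{JT} {\sc S.~Jeong and A.~Townsend}, {\em Extending Mercer's expansion to indefinite and asymmetric kernels}, arXiv:2409.16453, 2024.

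\bibitem{KS} {\sc B.~S. Kashin and A.~A. Saakyan}, {\em Orthogonal Series}, American Mathematical Society, 1989.

\bibitem{KL} {\sc O.~Koch and C.~Lubich}, {\em Dynamical low-rank approximation}, SIAM J. Matrix Anal. Appl., 29 (2007), pp.~434--454.

\bibitem{Rudin} {\sc W.~Rudin}, {\em Some theorems on Fourier coefficients}, Proc. Amer. Math. Soc., 10 (1959), pp.~855--859.

\bibitem{Schmidt} {\sc E.~Schmidt}, {\em Zur Theorie der linearen und nichtlinearen Integralgleichungen. I. Teil}, Math. Ann., 63 (1907), pp.~433--476.

\bibitem{Smithies} {\sc F.~Smithies}, {\em The eigen-values and singular values of integral equations}, Proc. London Math. Soc. (2), 43 (1938), pp.~255--279.

\bibitem{Takhanov} {\sc R.~Takhanov}, {\em On the speed of uniform convergence in Mercer's theorem}, arXiv:2205.00487, 2022.

\bibitem{TT} {\sc A.~Townsend and L.~N. Trefethen}, {\em Continuous analogues of matrix factorizations}, Proc. R. Soc. A, 471 (2015), 20140585.

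\bibitem{Wilber} {\sc H.~Wilber}, {\em Numerical computing with functions on the sphere and disk}, Master's thesis, Boise State University, 2016.

\bibitem{WTW} {\sc H.~Wilber, A.~Townsend, and G.~B. Wright}, {\em Computing with functions in spherical and polar geometries II. The disk}, SIAM J. Sci. Comput., 39 (2017), pp.~C238--C262; arXiv:1604.03061.

\bibitem{Zygmund} {\sc A.~Zygmund}, {\em Trigonometric Series}, 3rd ed., Cambridge University Press, 2002.

\end{thebibliography}

\end{document}
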